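# Gaussian Processes Constrained to a Sphere: A Spectral Dichotomy and a Free Field Limit for Smooth Periodic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit-vector Gaussian process prior, used for correlation matrices that vary over time or space, is specified by restricting a Gaussian density to unit vectors at finitely many sites. We determine when these finite specifications define a nondegenerate process, for a class of stationary kernels on the $d$-dimensional torus that are smooth but not analytic. The class contains the Gevrey kernels and the Matérn kernels of smoothness $\nu>d$ (with $\nu>5d$ if $d\ge3$).

Let $n$ sites have fill distance $O(n^{-1/d})$. If the logarithm of the spectral density has finite Dirichlet energy, the prior converges to a design-independent law with full support. Otherwise it collapses to a random constant. Every kernel in the class collapses when $d\ge2$. When $d=1$, the spectral density $\exp(-|k|^\alpha)$, $0<\alpha<1$, collapses exactly when $\alpha\ge1/2$.

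For $\nu>5d$, including infinitely smooth kernels, the rescaled fluctuations of a collapsing prior on regular grids converge to a Gaussian free field. For planar Matérn kernels with $\nu>10$ this holds for all the above designs, with precision asymptotic to $\pi(\nu+1)^2\log n$.

## 1 Introduction

Each row of the Cholesky factor of a correlation matrix is a unit vector. Lan et al. (2017) use this fact to model correlations that change over time or space. They give each row a *unit-vector Gaussian process* (uvGP) prior, described as a vector Gaussian process conditioned to have norm one everywhere. The conditioning event has probability zero, and in computation the constraint is imposed at finitely many sites.

These finite-dimensional laws need not be consistent, because every new site adds a new constraint. It is therefore not clear that they approximate any process, or that the kernel keeps its meaning. The contraction theorem of Lan et al. (2017) and its extension by Lan (2019) concern unconstrained Gaussian priors and do not address this. A similar issue arises whenever a Gaussian process is conditioned on nonlinear information at a finite set of sites (see, e.g., Moss et al., 2026).

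The closest earlier result is affirmative. Smolyanov, von Weizsäcker and Wittich (2007) condition Brownian motion to visit a closed submanifold at the points of a partition. They prove convergence to a law equivalent to Brownian motion on the submanifold; see also Andersson and Driver (1999). Their method needs the Markov property and a one-dimensional index. Korzhenkova and Sepúlveda (2025) prove that the directions of a lattice free field freeze at mesoscopic scales when the field is conditioned to avoid a ball. There the norm becomes large, whereas here it is fixed.

We show that for smooth kernels the answer is a dichotomy. When a unit vector turns, its small-scale fluctuations must turn with it, and this costs entropy at every scale. If the total cost is infinite, the field cannot turn at all. The mechanism is related to the constraint entropy of Fixman (1974) and to order by disorder in spin systems (Villain et al., 1980; Henley, 1989; Biskup et al., 2004). To our knowledge, the criterion and the limit theorems below are new.

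We work on a torus under Assumption 1 below, with smoothness $\nu>d$, strengthened to $\nu>5d$ when $d\ge3$. The contributions are:

- **(a.)** a necessary and sufficient spectral condition for the uvGP to have a nondegenerate continuum limit;
- **(b.)** collapse to a constant whenever the condition fails, which it always does for $d\ge2$;
- **(c.)** for $\nu>5d$, a Gaussian free field limit for the fluctuations on regular grids, and on general designs in the borderline cases;
- **(d.)** the limiting posterior of the dynamic correlation model when prediction sites are added to a fixed data set.

The powered exponential kernels used in the experiments of Lan et al. (2017) are either too rough or analytic, and are not covered.

Section 2 defines the prior and states the theorems. Section 3 treats the posterior, Section 4 gives examples, and Section 5 discusses limitations. The proofs of the theorems are in the supplementary material.

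## 2 Structured Priors on Sphere-Valued Fields

Let $\mathbb T=\mathbb R^d/(2\pi\mathbb Z)^d$ carry its uniform probability measure, and let $\mathcal S$ be the unit sphere of $\mathbb R^D$, $D\ge2$. We consider kernels

$$\mathcal C(x,x')=\sum_{k\in\mathbb Z^d}f(k)e^{ik\cdot(x-x')},\qquad f(k)=e^{-2\omega(|k|)}.$$

**Assumption 1.** The function $\omega$ is continuous on $[0,\infty)$ and continuously differentiable on $[t_0,\infty)$ for some $t_0\ge1$. There $\omega'$ is positive, nonincreasing and regularly varying with negative index, and

$$t\,\omega'(t)\to\nu+d/2\qquad\text{for some }\nu\in(d,\infty].$$

If $\nu<\infty$, we also require $f(k)\asymp(1+|k|)^{-2\nu-d}$.

The periodic Matérn kernels with smoothness $\nu>d$ satisfy this assumption. So do the Gevrey kernels $f(k)=\exp(-\tau|k|^\alpha)$ with $0<\alpha<1$ (Karvonen and Oates, 2026), for which $\nu=\infty$.

The *fill distance* of $X\subset\mathbb T$ is $\sup_x\operatorname{dist}(x,X)$. A *design sequence* consists of sets $X_n=\{x_1,\dots,x_n\}$ with fill distance $O(n^{-1/d})$, where $n$ runs through an infinite set of integers. The sets need not be nested. Write $K=[\mathcal C(x_i,x_j)]$.

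**Definition 1 (Unit-vector Gaussian process prior).** For a constant mean $\mu\in\mathbb R^D$, give $(z_1,\dots,z_n)\in\mathcal S^n$ the density proportional to

$$\exp\Big\{-\tfrac12\sum_{i,j}(K^{-1})_{ij}\,(z_i-\mu)\cdot(z_j-\mu)\Big\}$$

with respect to surface measure. Let $m_n(x)=\sum_{i,j}\mathcal C(x,x_i)(K^{-1})_{ij}z_j$ be the kernel interpolant. We denote its law in $C(\mathbb T,\mathbb R^D)$ by $\Pi_n$.

### 2.1 Connection to the Cholesky Factor

For a real function $\varphi$, identified with its vector of values on $X_n$, put

$$F_n(\varphi)=\varphi^{\mathsf T}(K\circ K^{-1}-I)\varphi,$$

where $\circ$ is the entrywise product. Fiedler (1961) showed that this form is nonnegative. It vanishes on constants, and it turns out to measure the cost of turning.

**Proposition 2.1.** *If $K=NN^{\mathsf T}$ is the Cholesky decomposition, then $F_n(\varphi)$ is the sum of squares of the entries of $N^{-1}\operatorname{diag}(\varphi)N$ below the diagonal.*

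*Proof.* See Section A. ∎

The size of $F_n$ is governed by

$$S_n=\sum_{|k|\le n^{1/d}}g(k)^2,\qquad g(k)=\omega'(\max\{|k|,t_0\}).$$

Since $|\nabla\log f|=2\omega'$, the condition $S_\infty<\infty$ says that $\log f$ has finite Dirichlet energy at infinity.

### 2.2 Continuum Limit Theorem

**Theorem 2.1 (Dichotomy).** *Suppose Assumption 1 holds, with $\nu>5d$ if $d\ge3$. Let $X_n$ be any design sequence.*

1. *If $S_\infty<\infty$, then $\Pi_n$ converges weakly to a law $\Pi_\infty$ that does not depend on the design sequence. Its support is all of $C(\mathbb T,\mathcal S)$.*
2. *If $S_\infty=\infty$, then $\Pi_n$ converges weakly to the law of a constant function. Its value $e\in\mathcal S$ has the von Mises–Fisher density proportional to $\exp\{\mu\cdot e/f(0)\}$.*

*Proof.* See Section C. ∎

**Remark 1.** Assumption 1 gives $\omega'(t)\gtrsim1/t$. Hence the second case always holds for $d\ge2$. For $d=1$, the first case holds exactly when $\int_{t_0}^\infty\omega'(t)^2dt<\infty$.

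### 2.3 Free Field Limit Theorem

Let $\Psi$ be the orthonormal system of functions $\sqrt2\cos(p\cdot x)$ and $\sqrt2\sin(p\cdot x)$, with one $p$ from each pair $\pm p\neq0$ in $\mathbb Z^d$. Given $e\in\mathcal S$, the *Gaussian free field* with values in $e^\perp$ has independent coefficients

$$\mathcal W_\psi\sim\mathcal N\big(0,\ |p|^{-2}(I-ee^{\mathsf T})\big),\qquad\psi\in\Psi.$$

Let $\Lambda_n=F_n(\sqrt2\cos x^{(1)})$, where $x^{(1)}$ is the first coordinate of $x$.

**Theorem 2.2 (Universal fluctuations).** *Suppose Assumption 1 holds with $\nu\in(5d,\infty]$ and $S_\infty=\infty$. Suppose that either*

1. *$X_n$ is the regular grid with $n=J^d$ sites, or*
2. *$X_n$ is any design sequence and $\omega'(t)=O(t^{-d/2})$.*

*Then $\Lambda_n\asymp S_n$, and in the second case $\Lambda_n\sim2S_n/d$. Under $\Pi_n$,*

$$\Big(z_1,\ \Big(\sqrt{\Lambda_n}\int_{\mathbb T}m_n\psi\Big)_{\psi\in\Psi}\Big)\ \longrightarrow\ \big(e,(\mathcal W_\psi)_{\psi\in\Psi}\big)$$

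*in finite-dimensional distributions, with $e$ as in Theorem 2.1.*

*Proof.* See Section D. ∎

**Remark 2.** The kernel enters the limit only through the scale $\Lambda_n$ and the law of $e$. Even for an infinitely differentiable kernel, the limiting fluctuation is a centered Brownian bridge when $d=1$ and a random distribution when $d\ge2$.

## 3 Posterior Inference

In the model of Lan et al. (2017), the correlation matrix is $\mathrm P(x)=\mathbf L(x)\mathbf L(x)^{\mathsf T}$, with $\mathbf L$ lower triangular and $\mathbf L_{11}=1$. For $i\ge2$, row $i$ has an independent uvGP prior on the unit sphere of $\mathbb R^i$, with mean $(0,\dots,0,1)$.

Fix independent Gaussian observations, with known means and variances, at finitely many sites that belong to every $X_n$. Assume that the scatter matrix at each of these sites is nonsingular. The other sites are used only for prediction.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.1, the posterior of $\mathrm P(\cdot)$ converges weakly. If $S_\infty<\infty$, the limit is the posterior under the design-independent priors $\Pi_\infty$. If $S_\infty=\infty$, it is the posterior of the static model with independent von Mises–Fisher rows. In that case, for every $\varepsilon>0$,*

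$$\Pr\Big(\sup_{x,x'}|\mathrm P(x)-\mathrm P(x')|>\varepsilon\ \Big|\ \text{data}\Big)\to0.$$

*Proof.* A site with $r$ observations and positive definite scatter matrix $V$ contributes the factor $(\det\mathrm P)^{-r/2}\exp\{-\operatorname{tr}(\mathrm P^{-1}V)/2\}$. Extended by zero, this factor is bounded and continuous on the positive semidefinite matrices. The likelihood has positive integral under either limiting prior, so weak convergence passes from the priors to the posteriors. ∎

In the second case, refining the prediction grid eventually removes all inferred variation in the correlations, whatever the data show.

## 4 Examples

The table lists the behavior of the two main families.

| Kernel | Dimension | Order of $S_n$ | Limit of $\Pi_n$ |
|---|---|---|---|
| Matérn, $\nu>1$ | $d=1$ | $1$ | full support |
| Matérn, $\nu>2$ | $d=2$ | $\log n$ | constant |
| Matérn, $\nu>5d$ | $d\ge3$ | $n^{1-2/d}$ | constant |
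| Gevrey, $\alpha<1/2$ | $d=1$ | $1$ | full support |
| Gevrey, $\alpha=1/2$ | $d=1$ | $\log n$ | constant |
| Gevrey, all other cases | $d\ge1$ | $n^{1-2(1-\alpha)/d}$ | constant |

In particular, the widely used Matérn kernel with $\nu=5/2$ defines a process over time and collapses over the plane.

For planar Matérn kernels with $\nu>10$, Theorem 2.2 applies to every design sequence and gives

$$\Lambda_n\sim\pi(\nu+1)^2\log n.$$

Neither the variance nor the length scale of the kernel appears. For $d=1$ and $f(k)=\exp(-\tau|k|^{1/2})$, the theorem gives $\Lambda_n\sim(\tau^2/4)\log n$.

## 5 Conclusion

Within the class considered, a single spectral sum decides whether a Gaussian process can be constrained to a sphere by refining a design. When the sum diverges the prior becomes static. Under the hypotheses of Theorem 2.2, its fluctuations are then governed by the Dirichlet energy, whatever kernel was chosen.

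The proofs use periodicity and exclude rough and analytic kernels. We do not claim that the smoothness bounds $d$ and $5d$ are optimal. Corollary 3.1 concerns fixed data and says nothing about contraction when every new site is observed.

# SUPPLEMENTARY MATERIAL

Fix $\kappa\in(1,\nu/d)$, to be specified when needed, and put $\lambda=2\kappa-2/d>0$. Constants may depend on the kernel, $d$, $D$, $\kappa$ and the fill distance constant. They do not depend on $n$ or on the parameters $L$ and $B$ introduced below.

Put $w(k)=e^{\omega(|k|)}$ and $\chi_k(x)=e^{ik\cdot x}$. We also use $w$ and $g$ with scalar arguments. The reproducing kernel Hilbert space $H$ has norm $\|\varphi\|^2=\sum_kw(k)^2|\hat\varphi(k)|^2$, and is complexified when Fourier bases are used. We write $\bar\varphi=\hat\varphi(0)$. Squared norms and quadratic forms of vector or matrix functions are summed over components.

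## A Estimates for the Cholesky Factor

### A.1 The Newton basis

Call an ordering of $X_n$ *admissible* if, for each $l$, the first $l$ sites have fill distance $\lesssim l^{-1/d}$. The *greedy* ordering always chooses the site farthest from those already chosen. It is admissible: if the next site is at distance $\varrho$, then the first $l+1$ sites are $\varrho$-separated, so $\varrho\lesssim l^{-1/d}$. All orderings below are admissible.

Let $I_l\subset H$ consist of the functions vanishing at $x_1,\dots,x_l$. The orthogonal projection $P_l$ onto $I_l^\perp$ is kernel interpolation at these sites. Let $N_l$ be the unit vector of $I_{l-1}\ominus I_l$ with $s_l:=N_l(x_l)>0$. These vectors form the Newton basis of Müller and Schaback (2009).

By Lemma A.1 below, $H$ is an algebra. Let $M_\varphi$ denote multiplication by $\varphi$, and define

$$c_l(\varphi)=P_n\big[(\varphi-\varphi(x_l))N_l\big],\qquad F^L(\varphi)=\sum_{L<l\le n}\|c_l(\varphi)\|^2,\qquad T_\varphi=M_\varphi-M_\varphi^*.$$

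Here $\varphi$ is real, and $T_\varphi$ is extended linearly to complex $\varphi$. Note that $c_l(\varphi)\in I_l$.

*Proof of Proposition 2.1.* The matrix $N=[N_l(x_j)]_{j,l}$ is the Cholesky factor of $K$. The matrix of $P_nM_\varphi P_n$ in the Newton basis is $N^{-1}\operatorname{diag}(\varphi)N$. It is lower triangular with diagonal entries $\varphi(x_l)$. Its squared Hilbert–Schmidt norm is

$$\operatorname{tr}\big(\operatorname{diag}(\varphi)K\operatorname{diag}(\varphi)K^{-1}\big)=\varphi^{\mathsf T}(K\circ K^{-1})\varphi.$$

Subtracting the diagonal proves the claim. ∎

Thus $F_n=F^0$. By triangularity,

$$F^L(\varphi)=\tfrac12\|P'T_\varphi P'\|_{\rm HS}^2,\qquad P'=P_n-P_L.\tag{A.1}$$

### A.2 Upper bounds

By Karamata's theorem (Bingham et al., 1987), $t\omega'(t)/\omega(t)$ tends to one plus the index of $\omega'$, which is less than one. So $tg(t)\le\gamma\omega(t)+C$ for some $\gamma\in[0,1)$. We take $\gamma=0$ if $\nu<\infty$. For $|p|\le|k|$,

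$$w(k+p)\lesssim w(k)w(p)^\gamma,\qquad|w(k+p)-w(k)|\lesssim|p|\,w(p)^\gamma g(k)w(k).\tag{A.2}$$

The first bound follows from $\omega(|k+p|)\le\omega(|k|)+|p|g(p)+C$. It implies the second if $|p|g(k)\ge1$ or $|p|>|k|/2$, since then $|p|g(k)\gtrsim1$. Otherwise the second follows from the mean value theorem and $g(k/2)\lesssim g(k)$.

The function $w(t)^{1-\gamma}t^{-(\kappa+1/2)d}$ is eventually increasing. Hence, for $1\le s\le t$,

$$w(s)/w(t)\lesssim\big(w(s)/w(t)\big)^{1-\gamma}\lesssim(s/t)^{(\kappa+1/2)d}.\tag{A.3}$$

Define $\|\varphi\|_*=\|\varphi\|_\infty$ if $\nu<\infty$, and $\|\varphi\|_*=\sum_kw(k)^\gamma|\hat\varphi(k)|$ if $\nu=\infty$.

**Lemma A.1.**

1. *We have $\|\varphi\|_\infty\lesssim\|\varphi\|_*\lesssim\|\varphi\|$, $\ \|\varphi\psi\|_*\lesssim\|\varphi\|_*\|\psi\|_*$, and $\|\varphi\psi\|\lesssim\|\varphi\|_*\|\psi\|+\|\varphi\|\|\psi\|_*$.*
2. *If $0<\theta<1$ and $\sum_kw(k)^{\gamma+\theta-1}<\infty$, then $\|\varphi\|_*\lesssim(\sup_k|\hat\varphi(k)|)^\theta\|\varphi\|^{1-\theta}$.*
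3. *There is $c>0$ such that every $h\in I_l$ satisfies $\|h\|_2\lesssim\|h\|/w(cl^{1/d})$ and $\|h\|_*\lesssim l^{-\kappa}\|h\|$.*

*Proof.* For $\nu<\infty$, the last inequality of part 1 is the Sobolev product inequality in $H^{\nu+d/2}$ (Kato and Ponce, 1988). The rest of part 1 follows from (A.2) and the Young and Cauchy–Schwarz inequalities. Part 2 follows from $|\hat\varphi(k)|\le\|\varphi\|/w(k)$.

For part 3 we use the following result of Narcowich et al. (2005). If $h$ vanishes on a set of sufficiently small fill distance $\varrho$, then $\|h\|_2\lesssim\varrho^{3d/2}\|h\|_{H^{3d/2}}$. Split the Sobolev norm at frequency $cl^{1/d}$. For small $c$ and large $l$, the low frequencies are absorbed into the left side. The high frequencies contribute $\lesssim\|h\|/w(cl^{1/d})$ by (A.3). For bounded $l$ the claim is trivial.

Put $f_l(k)=\min\{f(k),w(cl^{1/d})^{-2}\}$. The bound just proved and (A.3) give

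$$\sum_k\frac{|\hat h(k)|^2}{f_l(k)}\lesssim\|h\|^2\quad(h\in I_l),\qquad\sum_kw^{2\gamma}f_l\lesssim l^{-2\kappa},\qquad\sum_k|k|^2w^{2\gamma}f_l\lesssim l^{-\lambda}.\tag{A.4}$$

The bound on $\|h\|_*$ now follows by Cauchy–Schwarz. ∎

In particular $s_l\lesssim l^{-\kappa}$, $\ \|(1-P_l)1\|\lesssim l^{-\kappa}$, and

$$\|\varphi h\|\lesssim\big(\|\varphi\|_*+L^{-\kappa}\|\varphi\|\big)\|h\|\qquad(h\in I_L).\tag{A.5}$$

**Lemma A.2.**

1. *If $h_1,\dots,h_j\in I_A$ are orthonormal and $j\le A\le n$, then $\sum_iF^A(h_i)\lesssim S_nA^{-\lambda}$.*
2. *If $P$ is an orthogonal projection of rank $O(n)$, then $\|T_\varphi P\|_{\rm HS}^2\lesssim S_n\|\varphi\|^2$. In particular, $F_n(\varphi)\lesssim S_n\|\varphi\|^2$.*

*Proof.* Let $W$ be the Fourier multiplier $w$. Then $T_\varphi=X-X^*$, where $X=W^{-1}[W,\varphi]$. As in the commutator estimates of Kato and Ponce, split

$$[W,\varphi]\psi=\sum_{p,k}\big(w(k+p)-w(k)\big)\hat\varphi(p)\hat\psi(k)\chi_{k+p}=\Gamma_1(\varphi,\psi)+\Gamma_2(\varphi,\psi)$$

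according to whether $|p|\le|k|$ or $|p|>|k|$. Let $\mathsf G$ be the Fourier multiplier $g$. By (A.2),

$$\|\Gamma_1(\chi_p,\psi)\|_2\lesssim|p|w(p)^\gamma\|\mathsf G\psi\|,\qquad\|\Gamma_2(\varphi,\chi_k)\|_2\lesssim w(k)^\gamma\|\varphi\|.\tag{A.6}$$

The first inequality of (A.4) embeds $I_A$ boundedly in the Hilbert space with orthonormal basis $f_A(k)^{1/2}\chi_k$. So every bounded linear map $\Gamma:H\to L^2$ and every orthonormal family $(h_i)$ in $I_A$ satisfy

$$\sum_i\|\Gamma h_i\|_2^2\lesssim\sum_kf_A(k)\|\Gamma\chi_k\|_2^2.$$

Apply this to the first argument of $\Gamma_1$ and to the second argument of $\Gamma_2$. The sum of the $O(n)$ largest values of $g^2$ is $O(S_n)$. Therefore (A.1) gives

$$\sum_iF^A(h_i)\lesssim A^{-\lambda}\sum_{l\le n}\|\mathsf GN_l\|^2+jA^{-2\kappa}\lesssim A^{-\lambda}\big(S_n+A^{1-2/d}\big).$$

Since $A^{1-2/d}\lesssim S_n$, part 1 follows.

By (A.6), the $\Gamma_1$ part of $X$ equals $X'\mathsf G$, where $\|X'\|_{\rm op}\lesssim\sum_p|p|w(p)^\gamma|\hat\varphi(p)|\lesssim\|\varphi\|$. Its singular values, and those of its adjoint, are thus at most $C\|\varphi\|$ times those of $\mathsf G$. The $\Gamma_2$ part has Hilbert–Schmidt norm $\lesssim\|\varphi\|$. This proves part 2. ∎

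Summing part 1 over dyadic blocks gives

$$\Xi:=\sum_{L<i<l\le n}\|c_l(N_i)\|^2\lesssim S_nL^{-\lambda}.\tag{A.7}$$

### A.3 Lower bounds

In the orthonormal basis $\varepsilon_k=\chi_k/w(k)$,

$$\langle T_\varphi\varepsilon_k,\varepsilon_{k+p}\rangle=\hat\varphi(p)\,t(k,p),\qquad t(k,p)=2\sinh\big(\omega(|k+p|)-\omega(|k|)\big).$$

For $t_0\le R_1<R_2\le n^{1/d}$, let $\mathcal A=\{k:R_1\le|k|\le R_2\}$, assumed nonempty. Put $S_{\mathcal A}=\sum_{k\in\mathcal A}g(k)^2$ and $q=(R_2^d/n)^{\kappa+1/2}$.

**Lemma A.3.** *Let $0<|p|\le R_2$. Given real numbers $(v_k)_{k\in\mathcal A}$, let $O_p$ map $\varepsilon_k$ to $v_k\varepsilon_{k+p}$ for $k\in\mathcal A$, and to zero otherwise. Then*

$$\Big|\hat\varphi(p)\sum_{\mathcal A}v_kt(k,p)-\langle P'T_\varphi P',O_p\rangle_{\rm HS}\Big|\lesssim\Big(L\max_k|v_k|+q\sqrt{S_n}\,|v|_{\ell^2}\Big)\|\varphi\|.\tag{A.8}$$

*Moreover, there are numbers $h_p\ge0$ with $\sum_ph_p^2\le2F^L(\varphi)/S_{\mathcal A}$ such that*

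$$\min\{|p|,R_1\}\,|\hat\varphi(p)|\lesssim h_p+\Big(\frac{Lg(R_1)}{S_{\mathcal A}}+q\sqrt{\frac{S_n}{S_{\mathcal A}}}\Big)\|\varphi\|.\tag{A.9}$$

*Proof.* The first term of (A.8) is $\langle T_\varphi,O_p\rangle_{\rm HS}$. The operator $P_nT_\varphi P_n-P'T_\varphi P'$ has rank at most $2L$ and norm $\lesssim\|\varphi\|$. This accounts for the first error term.

Let $E$ project onto the frequencies $|k|\le2R_2$. Lemma A.1(3) and (A.3) give $\|E(1-P_n)\|_{\rm op}\lesssim q$. By Lemma A.2(2),

$$\|E(T_\varphi-P_nT_\varphi P_n)E\|_{\rm HS}\lesssim q\big(\|ET_\varphi\|_{\rm HS}+\|T_\varphi P_n\|_{\rm HS}\big)\lesssim q\sqrt{S_n}\|\varphi\|.$$

Since $O_p=EO_pE$, this proves (A.8).

For (A.9), take $v_k=g(k)$ when $k\cdot p\ge|k||p|/d$, and $v_k=0$ otherwise. This cone meets every orbit of the signed coordinate permutations, so it carries a fixed fraction of $S_{\mathcal A}$. On the cone $|k+p|\ge|k|+|p|/d$, so $t(k,p)\gtrsim\min\{|p|,R_1\}g(k)$. Put $h_p=|\langle P'T_\varphi P',O_p\rangle_{\rm HS}|/S_{\mathcal A}$. The operators $O_p$ are mutually orthogonal, with squared Hilbert–Schmidt norms at most $S_{\mathcal A}$. Bessel's inequality and (A.1) finish the proof. ∎

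## B Sequential Representation of the Prior

We take $\mu=0$ until Section C.4. Let $m_l$ interpolate $z_1,\dots,z_l$, with $m_0=0$. Then

$$m_l=\sum_{i\le l}\xi_iN_i,\qquad\xi_l=\big(z_l-m_{l-1}(x_l)\big)/s_l.$$

Define the measure

$$\mathfrak M(dz)=\prod_{l\le n}(2\pi s_l^2)^{-(D-1)/2}e^{-|\xi_l|^2/2}\,dz_l,\qquad Z_n=\mathfrak M(\mathcal S^n).$$

It does not depend on the ordering, because $\prod s_l^2=\det K$ and $\sum|\xi_l|^2=\|m_n\|^2$. The prior is $\mathfrak M/Z_n$.

Let $\mathbf n_l$ be the direction of $m_{l-1}(x_l)$, chosen arbitrarily if this vector is zero. Put $\pi_l=I-\mathbf n_l\mathbf n_l^{\mathsf T}$, and split $\xi_l=\tau_l+\eta_l\mathbf n_l$ with $\tau_l=\pi_l\xi_l$. On the hemisphere $z_l\cdot\mathbf n_l>0$, the $l$-th factor of $\mathfrak M$ is the standard Gaussian law of $\tau_l\in\mathbf n_l^\perp$ multiplied by

$$e^{-\eta_l^2/2}(1-s_l^2|\tau_l|^2)^{-1/2},\qquad\text{where}\quad\eta_l=\frac{\sqrt{1-s_l^2|\tau_l|^2}-|m_{l-1}(x_l)|}{s_l}.\tag{B.1}$$

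### B.1 Tail bounds

Consider the part of this hemisphere where $s_l|\tau_l|\le1/2$. On it, the Jacobian in (B.1) is at most $1+s_l^2|\tau_l|^2$. On the rest of the sphere, $|\tau_l|^2/2+\eta_l^2/4\ge1/(8s_l^2)$.

So, whatever the earlier values, the integral of $e^{\eta_l^2/4}$ against the $l$-th factor is at most $1+Cs_l^2$. Replacing $s_l$ by $\sqrt2s_l$ shows that the integral of $e^{|\xi_l|^2/4}$ is at most $C$. Since $\sum s_l^2\lesssim1$,

$$\int e^{\sum_l\eta_l^2/4}\,d\mathfrak M\lesssim1,\qquad\int e^{\|m_l\|^2/4}\,d\mathfrak M\le C^l.\tag{B.2}$$

Fix $C_1\ge2D$ so large that $\mathfrak M(\|m_l\|^2>C_1l)$ and $\Pr(\chi^2_{Dl}>C_1l)$ are both $O(e^{-8Dl})$. For $L<n$ and $1\le B\le8DL$, write $u=m_L$ and define

$$\mathcal G=\Big\{\|u\|^2\le C_1L,\quad\sum_{L<i\le l}|\tau_i|^2\le C_1l\ \text{ for all }l>L,\quad\sum_{i>L}\eta_i^2\le B\Big\}.$$

By (B.2), and by Lemma A.1(3) applied to dyadic blocks,

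$$\mathfrak M(\mathcal G^c)\lesssim e^{-B/4},\qquad\|m_n-u\|_\infty\lesssim L^{1/2-\kappa}\ \text{ on }\mathcal G.\tag{B.3}$$

The defect $b_l=(1-|m_l|^2)/2$ belongs to $I_l$. Hence

$$\|b_l\|_\infty\lesssim l^{-\kappa}(1+\|m_l\|^2).\tag{B.4}$$

We also need a standard type of martingale inequality (cf. Pinelis, 1994).

**Lemma B.1.** *Let $G_j$ be independent standard Gaussian vectors. Let $A_j$ be predictable linear maps into a Hilbert space, with $\sum_j\|A_j\|_{\rm HS}^2\le V$ for a constant $V>0$. Then $\Pr(\max_l\|\sum_{j\le l}A_jG_j\|\ge t)\le\sqrt2e^{-t^2/(4V)}$.*

*Proof.* If $a=\|A\|_{\rm HS}^2<v$, a Gaussian integral gives

$$\mathbb E\,e^{\|x+AG\|^2/(2v)}\le(1-a/v)^{-1/2}e^{\|x\|^2/(2(v-a))}.$$

Put $v_l=V+\sum_{j\le l}\|A_j\|_{\rm HS}^2$. Then $v_l^{-1/2}\exp\{\|\sum_{j\le l}A_jG_j\|^2/(2v_l)\}$ is a nonnegative supermartingale, and its maximal inequality gives the claim. ∎

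### B.2 Integrating out the later sites

Fix $z_1,\dots,z_L$ with $\|u\|^2\le C_1L$, where $L$ exceeds a sufficiently large constant. By (B.4), $|u|=1+O(L^{1-\kappa})$. Let $\Phi(u)$ be the integral of $\mathbf 1_{\mathcal G}$ against the factors of $\mathfrak M$ with $l>L$.

Put $b=b_L$, and let $\pi_l^0$ project onto $u(x_l)^\perp$. Let $a$ be the operator norm of the map $(\zeta_l)_{l>L}\mapsto\sum_l\zeta_l\cdot c_l(u)$, where $\zeta_l\in\mathbb R^D$. By Cauchy–Schwarz and (A.5), for any constant vector $e$,

$$a^2\le F^L(u),\qquad a\lesssim\|u-e\|_*+L^{-\kappa}\|u-e\|.\tag{B.5}$$

Define

$$\rho^2=\|P_nb\|^2+\sum_{l>L}\|\pi_l^0c_l(u)\|^2,$$

$$\Delta=a\sqrt B+B\sqrt\Xi+L^{1-\kappa}\sqrt B+L^{1/2-\kappa}\sqrt{BF^L(u)}.$$

Lemma A.2 and (A.7) give

$$\Delta\lesssim a\sqrt B+B\sqrt{S_n}\,L^{1-\kappa}.\tag{B.6}$$

**Proposition B.1.** *There are constants $C_2$ and $c>0$ for which the following hold.*

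1. *If $\rho\ge C_2(\sqrt B+\Delta)$, then $\Phi(u)\lesssim e^{-B}$.*
2. *If $\Delta\sqrt B\le c$, then $\Phi(u)\le\exp\{-\rho^2/2+C\Delta\sqrt B\}+Ce^{-B}$.*
3. *If $\Delta\sqrt B\le c$ and $\rho^2\le B/4$, then $\Phi(u)\ge(1-Ce^{-B})\exp\{-\rho^2/2-C\Delta\sqrt B\}$.*

*Proof.* **Step 1: a reference law.** Let $G_l$, $l>L$, be independent $\mathcal N(0,I_D)$ vectors. Define recursively

$$\tau_l=\pi_lG_l,\qquad z_l=s_l\tau_l+\sqrt{1-s_l^2|\tau_l|^2}\,\mathbf n_l.$$

If $s_l|\tau_l|\ge1$, declare a failure and put $z_l=\mathbf n_l$.

On $\mathcal G$ we have $|z_l-m_{l-1}(x_l)|\lesssim l^{1/2-\kappa}$, which is less than one, so $z_l\cdot\mathbf n_l>0$. By (B.1),

$$\Phi(u)=\mathbb E\big[\mathbf 1_{\mathcal G\cap\{\text{no failure}\}}\,e^{-|\eta|^2/2}\mathcal J\big],\qquad1\le\mathcal J\le\exp(CL^{1-2\kappa}),\tag{B.7}$$

where $\eta=(\eta_l)_{l>L}$ and $\mathcal J$ is the product of the Jacobians.

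Identify $\operatorname{span}(N_{L+1},\dots,N_n)$ with its coordinate space. We compare $\eta$ with the Gaussian vector

$$Y=P_nb-\sum_{l>L}(\pi_l^0G_l)\cdot c_l(u).$$

The function $|Y|$ is $a$-Lipschitz in $(G_l)$, and $\mathbb E|Y|^2=\rho^2$. By Gaussian concentration, $\big||Y|-\rho\big|\lesssim a\sqrt B$ outside an event of probability $O(e^{-B})$.

**Step 2: an exact identity.** Put $r_j=m_j-u$ and $\beta_j=b_{j-1}(x_j)/s_j=\langle b_{j-1},N_j\rangle$. We have

$$b_j=b_{j-1}-\xi_j\cdot m_{j-1}N_j-\tfrac12|\xi_j|^2N_j^2.$$

Recall that $c_j(\cdot)$ is orthogonal to $N_1,\dots,N_j$. It follows that $\beta_{L+1},\dots,\beta_l$ are the corresponding coordinates of

$$P_nb-\sum_{L<j<l}\Big[\xi_j\cdot c_j(u)+\xi_j\cdot c_j(r_{j-1})+\tfrac12|\xi_j|^2c_j(N_j)\Big].\tag{B.8}$$

**Step 3: a good event.** The quantity $V_l=\sum_{L<j\le l}\|c_j(r_{j-1})\|^2$ is predictable. Let $\Omega$ be the event on which the bound on $|Y|$ holds, and on which, for all $l$, we have $\sum_{L<j\le l}|G_j|^2\le C_1l$ and

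$$\Big\|\sum_{L<i\le l}\pi_iG_i\otimes\big(c_j(N_i)\mathbf 1_{j>i}\big)_j\Big\|\lesssim\sqrt{B\Xi},$$

$$\Big\|\sum_{L<j\le l}\mathbf 1\{V_j\le C'B\Xi\}\,(\pi_jG_j)\cdot c_j(r_{j-1})\Big\|\lesssim B\sqrt\Xi,$$

$$\Big\|\sum_{L<j\le l}\mathbf 1\{\|\pi_j-\pi_j^0\|\le C'L^{1/2-\kappa}\}\,\big((\pi_j-\pi_j^0)G_j\big)\cdot c_j(u)\Big\|\lesssim L^{1/2-\kappa}\sqrt{BF^L(u)}.$$

The large constant $C'$ is chosen after the constant in the first line and before those in the other two. By Lemma B.1, $\Pr(\Omega^c)\lesssim e^{-B}$. No failure occurs on $\Omega$.

**Step 4: comparison.** Work on $\Omega$, and suppose that $\sum_{L<j<l}\eta_j^2\le B$. Then $\sum_{L<i\le j}|\xi_i|^2\lesssim j$ and $\|r_j\|_\infty\lesssim L^{1/2-\kappa}$ for $j<l$. Hence, for $j\le l$,

$$\|\pi_j-\pi_j^0\|\lesssim L^{1/2-\kappa},\qquad|m_{j-1}(x_j)|=1+O(L^{1-\kappa}).$$

Also $V_l\lesssim B\Xi$: use the first martingale bound for the tangential parts of the $\xi_i$, and Cauchy–Schwarz for the normal parts. So both indicators in Step 3 equal one up to index $l$.

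We now bound the three sums in (B.8).

- In the first sum, the normal parts contribute at most $a\sqrt B$. Replacing $\pi_j$ by $\pi_j^0$ in the tangential parts costs $\lesssim L^{1/2-\kappa}\sqrt{BF^L(u)}$.
- In the second sum, the tangential parts contribute $\lesssim B\sqrt\Xi$. The normal parts contribute at most $\sqrt{BV_l}\lesssim B\sqrt\Xi$.
- The third sum has norm $\lesssim\sum_j|\xi_j|^2j^{-\kappa}\lesssim L^{1-\kappa}$.

Therefore $|\beta_{\le l}-Y_{\le l}|\lesssim\Delta$. By (B.1), for $j\le l$,

$$\eta_j=\frac{2\beta_j}{1+|m_{j-1}(x_j)|}+O(s_j|\tau_j|^2),\qquad\sum_js_j|\tau_j|^2\lesssim L^{1-\kappa}.$$

We conclude that

$$|\eta_{\le l}|=\big(1+O(L^{1-\kappa})\big)|Y_{\le l}|+O(\Delta).\tag{B.9}$$

**Step 5: conclusion.** On $\Omega\cap\mathcal G$, (B.9) with $l=n$ gives $\big||\eta|-\rho\big|\lesssim\Delta$, while $|\eta|\le\sqrt B$. Together with (B.7), this proves parts 1 and 2.

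Under the hypotheses of part 3, induction on $l$ using (B.9) gives $|\eta_{\le l}|\le\rho+C\Delta\le\sqrt B$ throughout $\Omega$. Thus $\Omega\subset\mathcal G$, and (B.7) proves part 3. ∎

Take $B$ to be a fixed large constant in part 3, and use (A.7) and (B.5). We obtain $c_0>0$ such that, for large $L$ and $\|u\|^2\le C_1L$,

$$\|b\|+F^L(u)+S_nL^{-\lambda}\le c_0\quad\Longrightarrow\quad\Phi(u)\ge\tfrac12.\tag{B.10}$$

## C Proof of Theorem 2.1

### C.1 The case $S_\infty<\infty$

Regard $\mathfrak M$ as a measure on $C(\mathbb T,\mathbb R^D)$ through the interpolant, and indicate its design by a subscript. Let $X_n$ and $X'_j$ be two design sequences, possibly equal, and let $h\ge0$ be a bounded Lipschitz functional.

Fix $j$ and order $X'_j$ greedily. For large $n$, let $X''_n\subset X_n$ consist of one nearest site to each site of $X'_j$. List $X''_n$ first and continue greedily. This ordering is admissible, with a constant independent of $j$ and $n$.

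Use (B.3) with $L=B=j$. Integrating out the later sites contributes a factor at most $\prod_{l>j}(1+Cs_l^2)$. Hence

$$\mathfrak M_{X_n}(h)\le\mathfrak M_{X''_n}(h)+\epsilon_j,$$

where $\epsilon_j\to0$ does not depend on $n$. By continuity in the $j$ sites, $\mathfrak M_{X''_n}(h)\to\mathfrak M_{X'_j}(h)$. Therefore

$$\limsup_n\mathfrak M_{X_n}(h)\le\liminf_j\mathfrak M_{X'_j}(h).$$

By symmetry, both sequences converge to the same limit.

The masses are bounded by (B.2). The measures are tight by (B.3), because balls of $H$ are relatively compact in the uniform norm. So they converge weakly to a finite, design-independent measure $\mathfrak M_\infty$. By (B.2) and (B.4), it is carried by $C(\mathbb T,\mathcal S)$.

It remains to show that $\mathfrak M_\infty$ charges every neighborhood of every $u_0\in C(\mathbb T,\mathcal S)$. We may take $u_0$ real analytic, by normalizing an approximating trigonometric polynomial. Then $u_0\in H^D$, since $\omega(t)=o(t)$.

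By Lemma A.1(3), $1-P_L\to0$ strongly, uniformly over admissible orderings. Since $S_\infty<\infty$, Lemma A.2(2) shows that $T_{u_0}$ is Hilbert–Schmidt. Thus $\|P_Lu_0-u_0\|$ and $F^L(u_0)$ tend to zero as $L\to\infty$, uniformly in $n$. Hence (B.10) applies whenever $L$ is large and $\|u-u_0\|$ is small.

Fix such an $L$. For large $n$, the first $L$ greedy sites have mutual distances bounded below, so they range over a compact set of configurations. The event that $\|u-P_Lu_0\|$ is below a given positive number therefore has mass bounded below, uniformly in $n$. By (B.10) and (B.3), every closed uniform ball around $u_0$ has positive $\mathfrak M_\infty$-mass. Normalizing proves part 1 for $\mu=0$.

### C.2 A lower bound on the normalizing constant

From now on $S=S_n\to\infty$. Note that $S\lesssim n$. If $d=1$, divergence forces $\nu=\infty$. So in every dimension we may assume $\lambda>1$. We claim that

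$$\log(1/Z_n)\lesssim S^{1/\lambda}\log^2S.\tag{C.1}$$

Take $L=\lceil S^{1/\lambda}\log S\rceil$ and fix $e\in\mathcal S$. For $y=\sum_{l\le L}\zeta_lN_l$ with $\zeta_l\in e^\perp$ and $\|y\|\le L^{-\kappa}$, set

$$z_l=y(x_l)+\sqrt{1-|y(x_l)|^2}\,e\qquad(l\le L).$$

Then $u=y+eP_L\sqrt{1-|y|^2}$. Expanding the square root in the algebra $H$ gives $\|u-e\|\lesssim L^{-\kappa}$. Thus $\|b\|$, $F^L(u)\lesssim SL^{-2\kappa}$ and $SL^{-\lambda}$ all tend to zero, and (B.10) applies.

The map from $(\zeta_l)$ to $(y(x_l))$ has Jacobian $\prod s_l^{D-1}$, which cancels the corresponding factor in $\mathfrak M$. So these configurations have mass at least $e^{-CL}$ times the volume of a ball of radius $L^{-\kappa}$ in $\mathbb R^{(D-1)L}$. This is at least $e^{-C'L\log L}$, which proves (C.1).

### C.3 The case $S_\infty=\infty$

We use two choices of parameters. Together they cover the hypotheses of the theorem.

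**Choice I** ($d=2$, $2<\nu<\infty$). Take any $\kappa\in(1,\nu/2)$, so that $\lambda>1$. Put $B=S^{1/\lambda}\log^3S$ and $L=\lceil S^\ell\rceil$, where $\ell\ge1$ and $\ell(\kappa-1)>2$.

**Choice II** ($\nu>5d$). If $\nu<\infty$, put $\theta=0.81$ and $\ell=5$. If $\nu=\infty$, put $\theta=(1-\gamma)/2$ and take $\ell\ge5$ with $(\ell-1)\theta^2>8$. In both cases Lemma A.1(2) applies to $\theta$. Take $\kappa>(\ell+5)/2$, $L=\lfloor S^{1/\ell}\rfloor$ and $B=8DL$. Then

$$L^5\le S,\qquad L^{5/2-\kappa}\sqrt S\to0.\tag{C.2}$$

For both choices, $\log(1/Z_n)\le o(B)$ and $B\sqrt SL^{1-\kappa}\to0$. In particular $SL^{-\lambda}\to0$. By (B.3) and Proposition B.1(1), the event

$$\mathcal G\cap\{\rho\le C_2(\sqrt B+\Delta)\}\tag{C.3}$$

has prior probability tending to one. We work on this event.

Put $\Theta=1+\|u\|_*$. Then $\Theta\lesssim1$ if $\nu<\infty$, by (B.4), and $\Theta\lesssim\sqrt L$ in general. By (B.5) and (B.6), $\rho^2\lesssim\Theta^2B$.

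The quantity $\rho$ sees only the tangential parts of the $c_l(u)$, so we pass to the matrix function $U=uu^{\mathsf T}$. Fix $l>L$, and put $\mathbf n=u(x_l)/|u(x_l)|$ and $v=\pi_l^0u$. Then

$$U=vv^{\mathsf T}+(\mathbf n\cdot u)(v\mathbf n^{\mathsf T}+\mathbf nv^{\mathsf T})+(1-2b-|v|^2)\mathbf n\mathbf n^{\mathsf T}.$$

Here $v(x_l)=0$ and $P_n(vN_l)=\pi_l^0c_l(u)$. Since $P_n(\varphi h)=P_n(\varphi P_nh)$, inequality (A.5) gives

$$\|c_l(U)\|\lesssim\Theta\|\pi_l^0c_l(u)\|+\|c_l(b)\|.$$

By Lemma A.2(1), $F^L(b)=F^L(P_nb)\lesssim SL^{-\lambda}\|P_nb\|^2$. Hence

$$F^L(U)\lesssim\Theta^4B,\qquad\|U\|^2\lesssim\Theta^2L.\tag{C.4}$$

Put $e=z_1=u(x_1)$. If $\|U-\bar U\|_\infty\le\epsilon$ with $\epsilon$ small, then each $u(x)$ is within $C\epsilon$ of $e$ or of $-e$. Since $\mathbb T$ is connected, $\|u-e\|_\infty\lesssim\epsilon$. It therefore suffices to show that $\|U-\bar U\|_\infty\to0$.

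*Under Choice I*, apply (A.9) with $R_1=n^{1/8}$ and $R_2=n^{1/4}$. Then $S_{\mathcal A}\asymp S\asymp\log n$, and $L$ is of the order of a power of $\log n$. Sum over $0<|p|\le L$ by Cauchy–Schwarz, and bound the remaining frequencies using $\|U\|$. This gives

$$\|U-\bar U\|_\infty\lesssim\sqrt{B\log L/S}+L^Cn^{-1/8}+L^{1/2-\nu}\to0.$$

*Under Choice II*, apply (A.9) with $R_1=t_0$ and $R_2=(n/L)^{1/d}$. Since $g$ is nonincreasing, $S_{\mathcal A}\gtrsim S/L$. The coefficient of $\|\varphi\|$ in (A.9) is then $\lesssim L^2/S+L^{-\kappa}\lesssim\sqrt{L/S}$, by (C.2). For $|p|>R_2$, (A.3) gives $1/w(p)\lesssim L/S$.

Write $\mathcal E(\varphi)=\|\varphi\|^2+F^L(\varphi)$. We have shown the first of the following bounds, and Lemma A.1(2) gives the second:

$$\sup_{p\ne0}|\hat\varphi(p)|^2\lesssim\frac LS\,\mathcal E(\varphi),\qquad\|\varphi-\bar\varphi\|_*\lesssim\Big(\frac LS\Big)^{\theta/2}\mathcal E(\varphi)^{1/2}.\tag{C.5}$$

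If $\nu<\infty$, (C.4) and (C.5) give $\|U-\bar U\|_\infty\lesssim L^{1/2-2\theta}=L^{-1.12}$. If $\nu=\infty$, they give $\|U-\bar U\|_\infty\lesssim(L/S)^{\theta/2}L^{3/2}$, and a second use of Lemma A.1(2) gives $\|u-e\|_*\lesssim L^{-2}$. In both cases,

$$\|u-e\|_*=o(\delta),\qquad\delta:=L^{-1.1}.\tag{C.6}$$

Under either choice, (B.3) now shows that $\|m_n-e\|_\infty\to0$ in probability. By rotation invariance, $e$ is uniform on $\mathcal S$. This proves part 2 for $\mu=0$.

### C.4 Nonzero mean

A mean $\mu$ multiplies the density by a constant times $\mathcal T=\exp\{\mu\cdot\bar m_n/f(0)\}$. This is a continuous functional of $m_n$. By (B.4), $\mathcal T^2\le C\exp\{\|m_n\|^2/(4n)\}$.

In both cases above, $Z_n\ge e^{-Cn}$. So (B.2) and Jensen's inequality show that $\mathcal T$ is bounded in $L^2$ under the centered prior. By uniform integrability, every weak limit is reweighted by $\mathcal T$. This completes the proof of Theorem 2.1. ∎

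## D Proof of Theorem 2.2

We use Choice II. The argument of Section C.4 also applies to joint limits, so we may take $\mu=0$.

### D.1 Gaussian approximation

Put $e=z_1$, $\mathcal V=\operatorname{span}(N_2,\dots,N_L)$ and $y=(I-ee^{\mathsf T})u\in\mathcal V\otimes e^\perp$. Let $\mathcal N_n$ be the law under which $e$ is uniform and, given $e$, $y$ has density proportional to $\exp\{-\mathcal E(y)/2\}$.

**Lemma D.1.** *The total variation distance between $\mathcal N_n$ and the prior law of $(e,y)$ tends to zero.*

*Proof.* Suppose that $z_l\cdot e>0$ for all $l\le L$, that $\|y\|_*\le\delta$, and that $\|y\|^2\lesssim L$. Then

$$u=y+(1+t)e,\qquad t=P_L\sqrt{1-|y|^2}-1.$$

Expanding the square root and using Lemma A.1 gives

$$\|t\|\lesssim\delta\sqrt L,\qquad\big\|1+t-\sqrt{1-|y|^2}\big\|_*\lesssim L^{-\kappa},\qquad\|u-e\|_*\lesssim\delta.\tag{D.1}$$

Since $b=-t-|u-e|^2/2$, we also have $\|b\|\lesssim\delta\sqrt L$. By (B.5), (B.6) and (C.2), $\Delta\sqrt B\to0$ uniformly.

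Factoring the difference of squares and using (A.5) gives $\|c_l(|u-e|^2)\|\lesssim\delta\|c_l(u)\|$. Hence $F^L(t)\lesssim\delta^2L+\delta^2F^L(u)$. As $F^L(u)=F^L(y)+F^L(t)$, we get $F^L(u)\lesssim F^L(y)+\delta^2L$.

Moreover $c_l(y)=(I-ee^{\mathsf T})c_l(u)$, and $\pi_l^0$ is within $O(\delta)$ of $I-ee^{\mathsf T}$. Therefore

$$\big|\rho-F^L(y)^{1/2}\big|\lesssim\delta\big(F^L(y)^{1/2}+\sqrt L\big).\tag{D.2}$$

Let $\mathcal U$ be the set of configurations as above that also satisfy $\|u\|^2\le C_1L$ and $F^L(y)\le C_3L$, where $C_3\ge D$ is a large constant. By (C.3), (C.6) and (D.2), the event $\mathcal G\cap\mathcal U$ has prior probability tending to one. On $\mathcal U$ we have $\rho^2=F^L(y)+o(1)$, because $\delta L\to0$.

In the coordinates $(e,y)$, the first $L$ factors of $\mathfrak M$ have density proportional to

$$e^{-\|y\|^2/2-\|1+t\|^2/2}\prod_{l\le L}(1-|y(x_l)|^2)^{-1/2}=(1+o(1))\,e^{-\|y\|^2/2-\|1\|^2/2}$$

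on $\mathcal U$. So there are constants $\mathsf c_n$ for which Proposition B.1 gives two bounds on the $(e,y)$-marginal of $\mathfrak M$ restricted to $\mathcal G\cap\mathcal U$.

- It is at most $(1+o(1))\mathsf c_n\mathcal N_n$, plus a measure of mass $O(e^{-B})=o(Z_n)$.
- On $\mathcal U\cap\{\mathcal E(y)\le DL\}$, where $\rho^2\le B/4$, it is at least $(1-o(1))\mathsf c_n\mathcal N_n$.

Under $\mathcal N_n$, $\mathcal E(y)$ is chi-squared with $(D-1)(L-1)$ degrees of freedom. So $\mathcal E(y)\le DL$ with probability tending to one. On that event, (C.5) and $y(x_1)=0$ give $\|y\|_*=o(\delta)$, and (D.1) gives $\|u\|^2\le DL+O(1)$. Thus $(e,y)$ corresponds to a configuration in $\mathcal U$.

The two bounds now give $Z_n\sim\mathsf c_n$, and the lower bound then gives the lemma. ∎

### D.2 Identification of the precision

We use the symbols $F_n$, $F^L$ and $\mathcal E$ also for the associated inner products. In this subsection $p\ne0$ is fixed, and constants may depend on it.

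**Lemma D.2.** *There are numbers $\Lambda_n(p)\sim|p|^2\Lambda_n\asymp S$ such that, for $\psi\in\Psi$ of frequency $p$,*

$$\big|F^L(\varphi,\psi)-\Lambda_n(p)\langle\varphi,\psi\rangle_{L^2}\big|\le o(\sqrt S)\,\mathcal E(\varphi)^{1/2}\tag{D.3}$$

*uniformly in $\varphi\in H$. In the second case of Theorem 2.2, $\Lambda_n\sim2S/d$.*

*Proof.* Since $H$ is an algebra, $|F_n(\varphi,\psi)-F^L(\varphi,\psi)|\lesssim L\|\varphi\|$. Also $L=o(\sqrt S)$. So $F_n$ and $F^L$ are interchangeable on the left side of (D.3).

*Regular grids.* Put $f_J(k)=\sum_{j\equiv k}f(j)$, with congruence modulo $J$, and put $r_k=f_J(k+p)/f_J(k)$. The matrix $K\circ K^{-1}$ is circulant, and diagonalizing it gives

$$F_n(\varphi,\psi)=\frac{\Lambda_n(p)}n\sum_{x\in X_n}\varphi(x)\psi(x),\qquad\Lambda_n(p):=\sum_{k\bmod J}(r_k-1)=\sum_{k\bmod J}\frac{(r_k-1)^2}{2r_k}.$$

The last equality uses the symmetry $k\mapsto-k-p$, which replaces $r_k$ by $1/r_k$. By (A.3), the grid average differs from $\langle\varphi,\psi\rangle_{L^2}$ by $O(n^{-\kappa}\|\varphi\|)$. Since $S\lesssim n$, it remains only to estimate $\Lambda_n(p)$.

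The ratios $f(j+p)/f(j)$ are bounded above and below. By regular variation, as $|j|\to\infty$,

$$f(j+p)/f(j)=1-2g(j)\,p\cdot j/|j|+o(g(j)).$$

Represent each residue class by a shortest vector $k$, and average over $j\equiv k$ with weights $f(j)/f_J(k)$. This gives $r_k=1+p\cdot v(k)+o(g(k))$ as $|k|\to\infty$, uniformly in $J$. Here $v(k)$ is the average of $-2g(j)j/|j|$, with the term $j=0$ set to zero, so $|v(k)|\le2g(k)$. By the symmetries of the cube,

$$\Lambda_n(p)=\frac{|p|^2}{2d}\sum_{k\bmod J}|v(k)|^2+o(S).$$

The sum is $O(S)$. If $1\le|k|\le cJ$ with $c$ small, then (A.3) gives $f(k)\ge\frac23f_J(k)$, and so $|v(k)|\ge\frac23g(k)$. Hence the sum is also $\gtrsim S$.

*General designs with $\omega'(t)=O(t^{-d/2})$.* Apply (A.8) with $R_1=t_0$, $R_2=(n/L)^{1/d}$ and $v_k=t(k,p)$. By (C.2), its error term is $\lesssim(L+SL^{-\kappa-1/2})\|\varphi\|=o(\sqrt S)\|\varphi\|$.

The nonzero singular values of $T_{\chi_p}-O_p$ are among the numbers $|t(k,p)|\lesssim g(k)$ with $k\notin\mathcal A$. Since $g(k)^2\lesssim(1+|k|)^{-d}$, the $n$ largest have sum of squares $O(\log L)$. Thus $\|P'(T_{\chi_p}-O_p)P'\|_{\rm HS}^2\lesssim\log L=o(S)$. By (A.1), this proves (D.3) with

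$$\Lambda_n(p)=\tfrac12\sum_{k\in\mathcal A}t(k,p)^2.$$

Finally, $t(k,p)=2g(k)(p\cdot k/|k|+o(1))$ and $S-S_{\mathcal A}=O(\log L)$. So $\Lambda_n(p)\sim2|p|^2S/d$. Taking $\varphi=\psi=\sqrt2\cos x^{(1)}$ in (D.3) gives $\Lambda_n\sim2S/d$. ∎

### D.3 Completion of the proof

For $\psi\in\Psi$, put $\psi'=P_L(\psi-\psi(x_1))\in\mathcal V$. By Lemma A.1(3), $\|\psi'-\psi+\psi(x_1)\|\lesssim L^{-\kappa}$. Hence $\|\psi'\|\lesssim1$, $F^L(\psi'-\psi)\to0$ and $\mathcal E(\psi')\lesssim S$. Lemma D.2 gives

$$\mathcal E(\varphi,\psi')=\Lambda_n(p)\langle\varphi,\psi\rangle_{L^2}+o(\sqrt S)\,\mathcal E(\varphi)^{1/2}.\tag{D.4}$$

Work under $\mathcal N_n$, conditionally on $e$. The components of $y$ in an orthonormal basis of $e^\perp$ are independent standard Gaussian vectors of $(\mathcal V,\mathcal E)$. For each component, the linear error term in (D.4) therefore has variance $o(S)$.

For $\psi_1,\psi_2\in\Psi$, the corresponding left sides of (D.4) have covariance

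$$\mathcal E(\psi_1',\psi_2')=\Lambda_n(p)\,\mathbf 1\{\psi_1=\psi_2\}+o(S),$$

where $p$ is the frequency of $\psi_2$. It follows that the coefficients $\sqrt{\Lambda_n}\langle y,\psi\rangle_{L^2}$ converge, jointly with $e$, to those of the Gaussian free field. By Lemma D.1, the same holds under the prior.

It remains to pass from $y$ to $m_n=y+(1+t)e+(m_n-u)$. The bounds that follow hold with probability tending to one. By (B.3) and (C.2), $\|m_n-u\|_\infty=o(S^{-1/2})$. Taylor expansion around $\bar y$, together with (D.1), gives

$$|\langle t,\psi\rangle_{L^2}|\lesssim\delta\,|\langle y,\psi\rangle_{L^2}|+\|y-\bar y\|_2^2+L^{-\kappa}.$$

Since $\nu>5d$, the series $\sum_pw(p)^{-0.2}$ converges. Using (C.5), $\mathcal E(y)\le DL$ and $L^5\le S$, we obtain

$$\|y-\bar y\|_2^2\lesssim\sup_{p\ne0}|\hat y(p)|^{1.8}\,\|y\|^{0.2}\lesssim L^{1.9}S^{-0.9}\le S^{-0.52}.$$

Hence $\sqrt{\Lambda_n}\langle m_n-y,\psi\rangle_{L^2}\to0$ in probability for each $\psi\in\Psi$. This proves Theorem 2.2. ∎
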